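# AN EXACT GORDON IDENTITY FOR CONVEX MINIMAX PROBLEMS AND THE SUPPORT SIZE OF GAUSSIAN GAMES WITH PRODUCT COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convex-concave minimax problem perturbed by a term $(y,Gx)$, where $G$ is a standard Gaussian matrix. On the event that the saddle point is unique and has nonzero components, we find its law exactly, in every dimension. It is the law of the saddle point of Gordon's auxiliary problem multiplied by an explicit weight. As an application we determine the number of pure strategies used in a centered Gaussian $m\times n$ matrix game with an arbitrary positive definite product covariance. The error is $o(n+m)$ in probability, uniformly in the covariance.

*Mathematics subject classification (2020):* 49J35, 60G15, 91A05.

*Key words and phrases:* Active function, Gaussian min-max theorem, minimax problem, random game.

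## 1. Introduction

The structure of a problem $\max\{f_1(x),\dots,f_m(x)\}\to\min$ near a solution is governed by the functions which are active there. For two smooth functions, one of them convex, Zaslavski [17] proved that the problems with a solution at which both the values and the gradients coincide form a closed nowhere dense set. Thus a tie at a solution is typically a kink. A category theorem cannot say how often ties occur or how many functions take part in them. To ask these questions we make the linear parts of the functions random:

$$\max_{1\le i\le m}\{f_i(x)+(G_i,x)\}\to\min,\quad x\in X\subset R^n. \tag{1.1}$$

Here $X$ and the $f_i$ are convex and the $G_i$ are the rows of a Gaussian matrix $G$.

The main tool for such problems is Gordon's comparison inequality [10], in the two-sided form due to Stojnic [15] and to Thrampoulidis, Oymak and Hassibi [16]. It bounds the tails of the optimal value by twice those of an auxiliary problem in which $G$ is replaced by two Gaussian vectors. It detects a property of the solution when forbidding that property changes the value appreciably. Discontinuous quantities, such as the size of a support, need further arguments. For the Lasso with a well-conditioned design these are given in [7, 14].

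We show that the two problems are related by an identity, which concerns the whole solution and every Borel function of it. We then determine the number of active functions in a matrix game with correlated entries.

For square games with independent entries, Faris and Maier [9] observed numerically that about half of the strategies are used, and Jonasson [11] proved this for the expectation in the Gaussian case. The fluctuations of the value and of the support size are studied in [8, 18]. Rectangular games with independent entries were treated by the replica method in [4]. Our result allows any shape and any nondegenerate product covariance, with no bound on its condition number.

The proof of the identity compares two Kac–Rice formulas. For this formula see [3], and for related computations for games and for convex problems see [12] and [2].

We denote by $(\cdot,\cdot)$ and $|\cdot|$ the Euclidean scalar product and norm. For $x\ne0$ put $\hat x=x/|x|$, and let $\Pi_x$ be the orthogonal projection onto $x^\perp$. A Gaussian vector or matrix is called standard if its entries are independent $N(0,1)$ variables. Its density is denoted by $\varphi$. Set $d=n+m$.

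Let $X\subset R^n$ and $Y\subset R^m$ be nonempty closed convex sets. Let $\psi:X\times Y\to R^1$ be continuous, convex in $x$ and concave in $y$. Let $G\in R^{m\times n}$, $g\in R^n$ and $h\in R^m$ be independent and standard Gaussian. We study the saddle points of $\psi+B$ on $X\times Y$, with minimization in $x$ and maximization in $y$, in two cases:

$$B(x,y)=(y,Gx), \tag{P}$$

$$B(x,y)=|x|(h,y)-|y|(g,x). \tag{A}$$

Problem (1.1) is of the form (P), with $Y$ the unit simplex and $\psi=\sum_i y_if_i(x)$. Problem (A) is Gordon's auxiliary problem.

For $z=(x,y)$ with $x,y\neq0$ put

$$\xi(z)=(\nabla_xB(z),-\nabla_yB(z)),\qquad s=(g,\hat x),\qquad t=(h,\hat y).$$

Thus

$$\xi(z)=(G^Ty,-Gx)\ \text{ for (P)},\qquad \xi(z)=\big(|y|(t\hat x-g),\,|x|(s\hat y-h)\big)\ \text{ for (A)}. \tag{1.2}$$

We call the pair $(z,\xi(z))$ the *state* of $z$. In (1.1) the state of a saddle point determines the minimizer, the multipliers, the optimal value and the set of active functions.

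Denote by $\mathscr U$ the event that (P) has exactly one saddle point and that $x,y\ne0$ at this point. Denote by $\mathscr A$ the event that (A) has exactly one saddle point and that $(g,x)>0$, $(h,y)>0$ at this point. The corresponding states are denoted by $\sigma_P$ and $\sigma_A$. On $\mathscr A$ the numbers $s,t$ are evaluated at the saddle point of (A).

**THEOREM 1.1.** *There is a Borel function $\rho:\mathscr A\to[0,1]$, given by (4.4) below, such that for every nonnegative Borel function $F$*

$$\mathbf E[F(\sigma_P);\mathscr U]=\sqrt{2\pi}\;\mathbf E[(s+t)\,\rho\,F(\sigma_A);\mathscr A]. \tag{1.3}$$

*In particular, if $\mathscr B$ is any Borel set of states and $\gamma=\mathbf P(\mathscr A,\ \sigma_A\in\mathscr B)$, then*

$$\mathbf P(\mathscr U,\ \sigma_P\in\mathscr B)\le\sqrt{2\pi}\,\gamma\big(\sqrt n+\sqrt m+2\sqrt{\log(1/\gamma)}\big), \tag{1.4}$$

*where the right-hand side is $0$ if $\gamma=0$.*

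No smoothness, strong convexity or compactness is assumed. We write $\mathbf Q$ for the measure $\sqrt{2\pi}(s+t)\rho\,1_{\mathscr A}\mathbf P$.

The problem is called *polyhedral* if $X,Y$ are polyhedra and $\psi(x,y)=\psi_1(x)-\psi_2(y)$, where each $\psi_i$ is a maximum of finitely many affine functions. Extend $\psi_1,\psi_2$ by $+\infty$ outside $X,Y$ and set

$$k(x)=n-\dim\partial\psi_1(x),\qquad l(y)=m-\dim\partial\psi_2(y).$$

If $\psi$ is affine, these are the dimensions of the smallest faces of $X$ and $Y$ which contain $x$ and $y$.

**THEOREM 1.2.** *For a polyhedral problem, $\rho$ is almost surely the indicator of $\{k(x)=l(y)\}$, so that*

$$\mathbf E[F(\sigma_P);\mathscr U]=\sqrt{2\pi}\;\mathbf E[(s+t)F(\sigma_A);\ \mathscr A,\ k(x)=l(y)].$$

*Under $\mathbf Q$, the conditional law of $st$ given $\sigma_A$ is a mixture of gamma laws with scale $1$ and shapes in $\{k(x)-1,k(x),k(x)+1\}$.*

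Now let $A$ be a centered Gaussian $m\times n$ matrix with

$$\mathbf EA_{ij}A_{i'j'}=(\Gamma_2)_{ii'}(\Gamma_1)_{jj'}, \tag{1.5}$$

where $\Gamma_1,\Gamma_2$ are positive definite. Almost surely the zero-sum game with matrix $A$ has unique optimal strategies, and their supports have the same cardinality $N$ [5]. This is also the number of active functions at the minimizer of $\max_i(Au)_i$ over the unit simplex.

Let $Z_i$ be a centered Gaussian vector with covariance $\Gamma_i$, and let $\mathbf 1=(1,\dots,1)$. For $i=1,2$ and $\theta\in R^1$ define

$$D_i(\theta)=\mathbf E\max_{u\ge0}\{2(Z_i+\theta\mathbf 1,u)-(\Gamma_iu,u)\},\qquad K_i(\theta)=D_i(\theta)-\tfrac{\theta}{2}D_i'(\theta).$$

We will see that $K_i(\theta)$ is the expected number of positive coordinates of the maximizer.

**PROPOSITION 1.1.** *For all positive definite $\Gamma_1,\Gamma_2$ the system*

$$K_1(\theta_1)=K_2(\theta_2)=\sqrt{D_1(\theta_1)D_2(\theta_2)} \tag{1.6}$$

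*has exactly one solution $(\theta_1,\theta_2)\in R^2$.*

Denote by $N_*$ the common value in (1.6).

**THEOREM 1.3.** *There are absolute constants $c_0,c_1>0$ such that for all $n,m$, all positive definite $\Gamma_1,\Gamma_2$ and all $\varepsilon\in(0,1)$ the game (1.5) satisfies*

$$\mathbf P(|N-N_*|>\varepsilon d)\le c_0\,d\exp(-c_1\varepsilon^{12}d).$$

We do not claim that the exponent $12$ is optimal.

The number $\delta_i=D_i(0)$ is the statistical dimension [1] of the cone generated by the columns of $\Gamma_i^{1/2}$. If $\delta_1=\delta_2$, then $\theta_1=\theta_2=0$ and $N_*=\delta_1$. For a square matrix with independent entries this gives $N_*=n/2$. With strong correlations $\delta_1,\delta_2$ may be much smaller than $d$, and the next result has an error term which does not involve $d$.

**THEOREM 1.4.** *Assume that $\Gamma_1^{-1}\mathbf 1$ and $\Gamma_2^{-1}\mathbf 1$ have nonnegative coordinates. Let $\delta=\max\{1,\delta_1,\delta_2\}$ and $1\le\lambda\le\delta$. Then, with probability at least $1-c_2\sqrt\delta\,e^{-\lambda}$, the game (1.5) satisfies*

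$$\min\{\delta_1,\delta_2\}-c_2\sqrt{\delta\lambda}\le N\le\sqrt{\delta_1\delta_2}+c_2\sqrt{\delta\lambda},$$

*where $c_2$ is an absolute constant.*

The assumption holds if each $\Gamma_i$ has constant row sums, for example if it is stationary on a finite group. If moreover $\Gamma_1=\Gamma_2$, then $N=\delta+O(\sqrt{\delta\log\delta})$ with probability tending to $1$ as $\delta\to\infty$.

## 2. Proof of Proposition 1.1

Let $\Gamma$ be a positive definite $n\times n$ matrix. Set $\mathscr C=\Gamma^{1/2}R^n_+$ and $\nu=\Gamma^{-1/2}\mathbf 1$. Then $(\nu,x)>0$ for all $x\in\mathscr C\setminus\{0\}$.

Fix $g\in R^n$. Denote by $w(\theta)$ the point of $\mathscr C$ nearest to $g+\theta\nu$, and put $S(\theta)=|w(\theta)|$ and $\omega=S(0)$. We have

$$(g+\theta\nu,x)\le(w(\theta),x)\ \text{ for all }x\in\mathscr C,\ \text{ with equality for }x=w(\theta), \tag{2.1}$$

$$S(\theta)=\max_{x\in\mathscr C,\,|x|\le1}(g+\theta\nu,x),\qquad S(\theta)^2=\max_{x\in\mathscr C}\{2(g+\theta\nu,x)-|x|^2\}. \tag{2.2}$$

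The last maximum is attained only at $w(\theta)$. Hence $S$ is convex and $(S^2)'=2(\nu,w)$. The function $S$ increases strictly where it is positive, tends to $0$ as $\theta\to-\infty$ and tends to $\infty$ as $\theta\to\infty$. We may therefore define $\kappa$ on $[0,\infty)$ and $T$ on $(0,\infty)$ by

$$\kappa(0)=0,\qquad\kappa(S(\theta))=(g,w(\theta)),\qquad T(r)=\kappa(r)/r.$$

By (2.1), $\kappa(\omega)=\omega^2$ and $T(S(\theta))=S(\theta)-\theta S'(\theta)$. The last expression is the value at $0$ of the tangent to $S$ at $\theta$. Consequently

$$T\le\omega,\qquad T(r)-r\ \text{ has the sign of }\ \omega-r, \tag{2.3}$$

$$T(r)\text{ is nondecreasing for }r\le\omega\text{ and nonincreasing for }r\ge\omega. \tag{2.4}$$

If $\theta>\theta'$, then (2.1) gives

$$(w(\theta),w(\theta'))\ge(g+\theta\nu,w(\theta'))\ge S(\theta')^2.$$

Thus $|w(\theta)-w(\theta')|^2\le S(\theta)^2-S(\theta')^2$, and

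$$|\kappa(r)-\kappa(r')|\le|g|\,|r^2-r'^2|^{1/2}. \tag{2.5}$$

Now let $g$ be standard Gaussian. The same arguments apply in the Hilbert space of square integrable random vectors, to the cone of $\mathscr C$-valued vectors. The projection onto this cone is computed pointwise, and the limit of $S$ at $-\infty$ follows by dominated convergence. We mark the resulting deterministic objects by a bar. They satisfy (2.3)–(2.5), with $|g|$ replaced by $\sqrt n$.

Let $D,K$ be the functions of Section 1 associated with $\Gamma$. The substitution $x=\Gamma^{1/2}u$ in (2.2) gives

$$\bar S(\theta)^2=D(\theta),\qquad\bar\kappa(\bar S(\theta))=\mathbf E(g,w(\theta))=K(\theta).$$

For almost every $g$, the derivative of $g\mapsto w(\theta)$ is the projection onto the span of the smallest face of $\mathscr C$ containing $w(\theta)$. By Gaussian integration by parts, $K(\theta)$ is the expected dimension of this face. In particular $\bar T>0$.

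Apply these constructions to $(\Gamma_1,g)$ and to $(\Gamma_2,h)$, using the indices $1$ and $2$. Consider the system

$$s=T_1(t),\qquad t=T_2(s),\qquad s,t>0, \tag{2.6}$$

with or without bars. Suppose that $\omega_1\le\omega_2$. By (2.3), a solution satisfies $s\le\omega_1\le\omega_2$, so $t=T_2(s)\ge s=T_1(t)$. Using (2.3) again we obtain

$$s\le\omega_1\le t\le\omega_2. \tag{2.7}$$

If $(s,t)$ and $(s',t')$ are solutions and $s'\le s$, then (2.4) and (2.7) give $t'\le t$ and hence $s'\ge s$. Thus there is at most one solution.

With $t=\sqrt{D_1(\theta_1)}$ and $s=\sqrt{D_2(\theta_2)}$, the system (1.6) becomes (2.6) with bars. It remains to find a solution. We may assume that $\bar\omega_1\le\bar\omega_2$. Put

$$s_0=\bar T_1(\bar\omega_2)\in(0,\bar\omega_1],\qquad t_0=\bar T_2(s_0)\in[s_0,\bar\omega_2].$$

Then $\bar T_1(t_0)\ge s_0$, by (2.3) if $t_0\le\bar\omega_1$ and by (2.4) otherwise. Also $\bar T_1(\bar T_2(\bar\omega_1))\le\bar\omega_1$. Hence the continuous function $\bar T_1\circ\bar T_2$ has a fixed point in $[s_0,\bar\omega_1]$. This completes the proof of Proposition 1.1.

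## 3. Auxiliary results

The first lemma is the Kac–Rice formula in the Lipschitz form that we need.

**LEMMA 3.1.** *Let $\Omega\subset R^p$ be open and let $\eta$ be a standard Gaussian vector. Let $\Phi(r)=b(r)+L(r)\eta\in R^p$, where $b$ and $L$ are locally Lipschitz on $\Omega$ and each matrix $L(r)$ has rank $p$. Then almost surely $\Phi$ has at most countably many zeros. For every Borel $F\ge0$*

$$\mathbf E\sum_{r:\,\Phi(r)=0}F(r,\eta)=\int_\Omega\mathbf E\big[F(r,\eta)\,|\det\Phi'(r)|\ \big|\ \Phi(r)=0\big]\,p_r(0)\,dr,$$

*where $p_r$ is the density of $\Phi(r)$ and the conditional law is the usual Gaussian one.*

*Proof.* Cover $\Omega$ by countably many balls, on each of which $b,L$ are Lipschitz and $p$ fixed columns of $L$ form a matrix $L_1$ with bounded inverse. It is enough to work on one ball.

Write $L\eta=L_1\eta_1+L_2\eta_2$ and fix $\eta_2$. Then $\Phi(r)=0$ means that $\eta_1=\Theta(r)$, where $\Theta=-L_1^{-1}(b+L_2\eta_2)$ is Lipschitz. At such a zero $\Phi'=-L_1\Theta'$ whenever $b,L$ are differentiable. By the area formula almost every fibre of $\Theta$ is finite, and

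$$\int\sum_{\Theta(r)=\eta_1}F\,\varphi(\eta_1)\,d\eta_1=\int\big(F\,|\det\Phi'(r)|\big)\Big|_{\eta_1=\Theta(r)}\,\frac{\varphi(\Theta(r))}{|\det L_1(r)|}\,dr.$$

Integration with respect to the law of $\eta_2$ completes the proof.

The next lemma replaces a Gaussian matrix by two scalars.

**LEMMA 3.2.** *Let $a,b,J$ be linear operators on a Euclidean space $H$ such that $a+b=I$, $(aw,bw)\ge0$ for all $w$, and $J^T=-J$. Let $U:R^{n_1}\times R^{n_2}\to H$ be linear, and put*

$$\mathscr D(C)=\det\big(b+(J+UCU^T)a\big).$$

*Then there are numbers $c_{ij}\ge0$ such that*

$$\mathscr D\begin{pmatrix}\alpha I&0\\0&\beta I\end{pmatrix}=\sum_{i,j}c_{ij}\alpha^i\beta^j,\qquad\mathbf E\left|\mathscr D\begin{pmatrix}0&W^T\\-W&0\end{pmatrix}\right|=\sum_i i!\,c_{ii},$$

*where $W$ is a standard Gaussian $n_2\times n_1$ matrix.*

*Proof.* Let $V$ satisfy $(Vw,w)>0$ for all $w\ne0$. If $bw+Vaw=0$, then scalar multiplication by $aw$ gives $aw=0$, whence $bw=0$ and $w=0$. So $\det(b+Va)\ne0$. Such operators $V$ form a convex set containing $I$, and therefore $\det(b+Va)>0$. By continuity, $\mathscr D(C)\ge0$ whenever $(Cw,w)\ge0$ for all $w$. In particular the absolute value in the statement may be omitted.

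By the expansion of the determinant of a sum and the Cauchy–Binet formula,

$$\mathscr D(C)=\sum_{|I|=|I'|}\gamma_{I,I'}\det C_{I,I'},$$

where $I,I'$ are index sets, the empty minor equals $1$, and the coefficients do not depend on $C$. Take $C$ diagonal, with entries $\lambda$ on $I$ and $0$ elsewhere. Letting $\lambda\to\infty$ we see that $\gamma_{I,I}\ge0$. Let $c_{ij}$ be the sum of the $\gamma_{I,I}$ over the sets $I$ with $i$ indices in the first block and $j$ in the second. The first formula follows.

The law of the random matrix in the second formula is unchanged if a row and the column with the same index are multiplied by $-1$. Hence its minors with $I\ne I'$ have mean zero. A principal minor vanishes if $i\ne j$. If $i=j$, it is the square of an $i\times i$ minor of $W$, and its mean is $i!$. The lemma follows.

Denote by $\Sigma$ the set of all pairs consisting of $z=(x,y)\in X\times Y$ and $\zeta=(p,q)\in R^n\times R^m$ such that $x,y\ne0$, $z\perp\zeta$, and

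$$x\text{ minimizes }\psi(\cdot,y)+(p,\cdot)\text{ on }X,\qquad y\text{ maximizes }\psi(x,\cdot)-(q,\cdot)\text{ on }Y. \tag{3.1}$$

This set is not random. Pairs of positive numbers $\lambda,\mu$ act on states by

$$(x,y,p,q)\mapsto(\lambda x,\mu y,\mu p,\lambda q). \tag{3.2}$$

Denote by $\Sigma_0$ the set of all $\sigma\in\Sigma$ whose orbit meets $\Sigma$ only at $\sigma$. Both $\Sigma$ and $\Sigma\setminus\Sigma_0$ are countable unions of compact sets, so $\Sigma_0$ is Borel.

**LEMMA 3.3.** *(i) Any two elements of $\Sigma$ satisfy $(z,\zeta')+(z',\zeta)\ge0$.*

*(ii) A point with $x,y\ne0$ is a saddle point of (P) if and only if its state is in $\Sigma$. The same holds for (A) at points where $s,t>0$.*

*(iii) On $\mathscr U$ we have $\sigma_P\in\Sigma_0$. The event $\mathscr A$ occurs if and only if (A) has a point with $s,t>0$ whose state is in $\Sigma_0$.*

*Proof.* By (3.1), $\psi(x,y')-\psi(x',y)\le(\zeta,z'-z)=(\zeta,z')$. Adding the symmetric inequality gives (i).

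In both problems $B$ is positively homogeneous of degree one in each variable, so $z\perp\xi(z)$. At the points considered in (ii), $B(\cdot,y)$ is convex and $B(x,\cdot)$ is concave, and they are differentiable at $x$ and $y$ respectively. They may therefore be replaced by their linearizations in the saddle point conditions. This proves (ii).

The state of $(\lambda x,\mu y)$ is obtained from that of $(x,y)$ by (3.2), and $s,t$ do not change. Hence the state is in $\Sigma_0$ on $\mathscr U$ and on $\mathscr A$.

Conversely, let $(x,y)$ have $s,t>0$ and let its state for (A) be in $\Sigma_0$. Suppose that $(x',y')$ is another saddle point of (A), say with $x'\ne x$; the case $y'\neq y$ is symmetric. Saddle points are interchangeable, so $(x',y)$ is a saddle point too. Both $x$ and $x'$ minimize

$$\psi(\cdot,y)+t|y|\,|\cdot|-|y|(g,\cdot).$$

Thus the norm is affine on $[x,x']$, and $x'$ is a nonnegative multiple of $x$. On this segment $\psi+B$ is convex in the first variable for every value of the second. Therefore $((x+x')/2,y)$ is a saddle point. By (ii) its state is in $\Sigma$, contrary to the definition of $\Sigma_0$. This proves (iii).

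## 4. Proof of Theorem 1.1

Split $R^d\setminus\{0\}$ into $2d$ cones according to the position and the sign of the first nonzero coordinate. We treat one cone at a time, and intersect $\Sigma$, $\Sigma_0$, $\mathscr U$ and $\mathscr A$ with the condition that $z$ belongs to it. Let $e$ be a unit vector such that $(e,z)>0$ on this cone, and set $H=e^\perp$.

*Step 1. A common parametrization.* Divide an element of $\Sigma$ by $(e,z)$. Since $z\perp\zeta$, the result has the form

$$z=e+a,\qquad\zeta=-b+(a,b)e,\qquad a,b\in H. \tag{4.1}$$

The inequality of Lemma 3.3(i) is preserved by this normalization. Hence any two of the pairs obtained satisfy

$$(a-a',b-b')=(z,\zeta')+(z',\zeta)\ge0.$$

By Minty's theorem [13], a set of pairs with this property is contained in the set of pairs $a(r),b(r)$, $r\in H$, for some Lipschitz maps $a,b:H\to H$ such that

$$a(r)+b(r)=r,\qquad(a(r)-a(r'),b(r)-b(r'))\ge0.$$

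Define $z(r)$ and $\zeta(r)$ by (4.1). Let $\Omega$ be the open set where both components of $z(r)$ are nonzero.

The map $\sigma\mapsto r=a+b$ is continuous and injective on $\Sigma_0$. Its image $\Omega_0\subset\Omega$ is therefore Borel, and so is its inverse $r\mapsto\sigma(r)$. For each of the two problems put

$$\Phi(r)=b(r)+\Pi_e\xi(z(r)),\quad r\in\Omega.$$

The projection $\Pi_e$ maps $z(r)^\perp$ isomorphically onto $H$. Thus $\Phi(r)=0$ if and only if $\xi(z(r))=\zeta(r)$. Since $\xi$ is positively homogeneous of degree one, the zeros of $\Phi$ in $\Omega_0$ correspond bijectively to the points whose state is in $\Sigma_0$.

*Step 2. The two fields at a fixed point.* Fix $r\in\Omega$ at which $a$ is differentiable, and write $z(r)=(x,y)$. Put

$$v=(\hat y,G\hat x),\quad g_0=-\Pi_xG^T\hat y,\quad h_0=\Pi_yG\hat x,\quad W=\Pi_yG\Pi_x\qquad\text{for (P)},$$

$$v=t-s,\quad g_0=\Pi_xg,\quad h_0=\Pi_yh\qquad\text{for (A)}.$$

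For (P), the variables $v,g_0,h_0,W$ are independent and standard Gaussian in their respective subspaces. For (A) the same is true of $s,t,g_0,h_0$. By (1.2), in both problems

$$\xi(z)=\big(|y|(v\hat x-g_0),\,-|x|(v\hat y+h_0)\big).$$

So $\Pi_e\xi(z)$ is the image of $(v,g_0,h_0)$ under a linear isomorphism which is the same for (P) and (A). The condition $\Phi(r)=0$ therefore prescribes the same values of $v,g_0,h_0$ in both problems. Let $j(r)$ be the joint density of $g_0,h_0$ at these values, divided by the absolute determinant of the isomorphism.

Set $M=v\hat y\hat x^T+h_0\hat x^T-\hat yg_0^T$, a matrix of rank at most $2$. For (P) we have $G=M+W$, and for (A) we have $M=h\hat x^T-\hat yg^T$. Define

$$\Xi(\alpha,\beta)=\begin{pmatrix}\alpha\Pi_x&M^T\\-M&\beta\Pi_y\end{pmatrix}.$$

Differentiation of (1.2) gives

$$\xi'(z)=\Xi(0,0)+\begin{pmatrix}0&W^T\\-W&0\end{pmatrix}\ \text{ for (P)},\qquad\xi'(z)=\Xi\Big(t\frac{|y|}{|x|},\,s\frac{|x|}{|y|}\Big)\ \text{ for (A)}. \tag{4.2}$$

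Moreover $\Phi'=b'+\Pi_e\xi'a'$, where primes now denote derivatives.

Give $M$ the value prescribed by $\Phi(r)=0$. Apply Lemma 3.2 to $a'(r)$ and $b'(r)$, with $J=\Pi_e\Xi(0,0)|_H$ and with $U$ the restriction of $\Pi_e$ to $x^\perp\times y^\perp$. We obtain

$$\Delta_r(\alpha,\beta):=\det\big(b'(r)+\Pi_e\Xi(\alpha,\beta)a'(r)\big)=\sum_{i,i'}c_{ii'}(r)\alpha^i\beta^{i'},\qquad c_{ii'}(r)\ge0. \tag{4.3}$$

On $\mathscr A$, let $r$ be the parameter of $\sigma_A$ and define

$$\rho=\frac{\sum_ic_{ii}(r)(st)^i}{\Delta_r\big(t|y|/|x|,\ s|x|/|y|\big)}. \tag{4.4}$$

Put $\rho=0$ if $a'(r)$ does not exist or the denominator vanishes. By Lemma 3.1 this happens with probability zero. By (4.3), $0\le\rho\le1$.

*Step 3. Comparison of the two formulas.* For (P), Lemmas 3.1 and 3.2 give

$$\mathbf E\sum_{r\in\Omega_0:\,\Phi(r)=0}F(\sigma(r))=\int_{\Omega_0}F(\sigma(r))\,j(r)\varphi(v)\sum_ii!\,c_{ii}(r)\,dr. \tag{4.5}$$

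For (A), the conditional expectation in Lemma 3.1 multiplied by $p_r(0)$ is the integral with respect to $j(r)\varphi(s)\varphi(t)\,ds$, where $t=s+v$. The substitution $u=st$ maps the half-line $\{s,t>0\}$ bijectively onto $(0,\infty)$. Since $du=(s+t)\,ds$ and $s^2+t^2=v^2+2u$,

$$\sqrt{2\pi}\,(s+t)\varphi(s)\varphi(t)\,ds=\varphi(v)e^{-u}\,du.$$

By Lemma 3.3, the number of zeros in $\Omega_0$ with $s,t>0$ is $1$ on $\mathscr A$ and $0$ elsewhere. By (4.2) and (4.4), $\rho\,|\det\Phi'|=\sum_ic_{ii}u^i$. Thus for each Borel $\chi\ge0$

$$\int F(\sigma_A)\chi(st)\,d\mathbf Q=\int_{\Omega_0}F(\sigma(r))\,j(r)\varphi(v)\sum_ic_{ii}(r)\int_0^\infty\chi(u)u^ie^{-u}\,du\,dr. \tag{4.6}$$

For $\chi=1$ the right-hand sides of (4.5) and (4.6) coincide.

*Step 4. Uniqueness in (P).* By Lemma 3.1, applied for all $2d$ cones, almost surely the saddle points of (P) with $x,y\ne0$ lie on countably many rays from the origin.

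Suppose that one of them, $z$, has its state in $\Sigma_0$, and that there is a second saddle point. The segment joining the two consists of saddle points. Its part near $z$ has nonzero components, and by the definition of $\Sigma_0$ it does not lie on the ray through $z$. It therefore meets uncountably many rays, which has probability zero.

Together with Lemma 3.3(iii), this shows that the left-hand side of (4.5) equals $\mathbf E[F(\sigma_P);\mathscr U]$. Summation over the cones gives (1.3).

Finally, $s+t\le f:=|g|+|h|$. The function $f$ is $\sqrt2$-Lipschitz, so $\mathbf Ee^{\lambda(f-\mathbf Ef)}\le e^{\lambda^2}$ by Gaussian concentration [6]. By Jensen's inequality, the conditional mean of $f$ on an event of probability $\gamma>0$ is at most

$$\sqrt n+\sqrt m+\lambda+\lambda^{-1}\log(1/\gamma)$$

for every $\lambda>0$. Minimizing over $\lambda$ and using (1.3) we obtain (1.4). This completes the proof of Theorem 1.1.

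## 5. Proof of Theorem 1.2

We keep the notation of Section 4. Condition (3.1) now reads $-p\in\partial\psi_1(x)$, $-q\in\partial\psi_2(y)$.

Split $\Omega_0$ into finitely many Borel sets, on each of which the two subdifferentials at $\sigma(r)$ are constant, and fix one of these sets. Let $E_1,E_2$ be the orthogonal complements of the linear spaces parallel to the two subdifferentials. Their dimensions are $k$ and $l$. Put

$$E=E_1\times E_2,\qquad\Lambda=E\times E^\perp.$$

Then $\dim\Lambda=d$.

If $\partial\psi_1(x)=\partial\psi_1(\tilde x)$, then $(w,\tilde x-x)=\psi_1(\tilde x)-\psi_1(x)$ for every $w$ in this set, so $\tilde x-x\in E_1$. The same holds for $\psi_2$. Hence any two states $\sigma(r)$ from our set differ by an element of $\Lambda$.

It follows that the normalized states $\tau(r)=(z(r),\zeta(r))$ lie in the linear space $\Lambda+R^1\tau(r)$, which does not depend on $r$. At almost every $r$ of our set the range of $\tau'(r)$ lies in this space too. Fix such an $r$. There is a linear map $V:H\to\Lambda$ such that $\tau'(r)-V$ takes values in $R^1\tau(r)$.

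Write $z(r)=(x,y)$ and $\zeta(r)=(p,q)$, and define linear maps on $R^d\times R^d$ by

$$\pi(\dot z,\dot\zeta)=\Xi(\alpha,\beta)\dot z-\dot\zeta,\qquad\ell(\dot z,\dot\zeta)=(\zeta,\dot z)+(z,\dot\zeta).$$

Since $M^Ty=p$ and $Mx=-q$, the map $\pi$ annihilates the two independent vectors

$$\tau_1=((x,0),(0,q)),\qquad\tau_2=((0,y),(p,0)),$$

whose sum is $\tau(r)$. Also $\Xi^Tz=-\zeta$, so $(z,\pi(\cdot))=-\ell$. Differentiation of the relation $z(r)\perp\zeta(r)$ gives $\ell\tau'(r)=0$. Since $\ell(\tau(r))=0$, we obtain $\ell V=0$. Finally $b=-\Pi_e\zeta$, so (4.3) becomes

$$\Delta_r(\alpha,\beta)=\det(\Pi_e\pi V).$$

There are two cases.

If $\ell$ vanishes on $\Lambda$, then $z\in E$ and $\zeta\in E^\perp$. Thus $\tau_1,\tau_2\in\Lambda$, the rank of $\pi|_\Lambda$ is at most $d-2$, and $\Delta_r\equiv0$.

Otherwise extend $V$ to a linear map $R^d\to\Lambda$ so that $\ell(Ve)=1$. Then $\pi V$ maps $H$ into $z^\perp$, and $(z,\pi Ve)=-1$. Since $(e,z)=1$, the determinant of $\pi V$ on $R^d$ is $-\Delta_r(\alpha,\beta)$. The map $V$ does not depend on $\alpha,\beta$, and $\pi|_\Lambda$ is block triangular with respect to $E$ and $E^\perp$. Therefore $\Delta_r$ is a constant multiple of the determinant of the compression of $\Xi(\alpha,\beta)$ to $E$. This compression has the form

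$$\begin{pmatrix}\alpha A_1&M_0^T\\-M_0&\beta A_2\end{pmatrix},$$

with diagonal blocks of orders $k$ and $l$, and with $\operatorname{rank}M_0\le2$. Expand its determinant as that of the sum of its diagonal and off-diagonal parts. A nonzero term contains minors of $M_0$ and $M_0^T$ of a common order $i\le2$.

In both cases $\Delta_r$ contains only the monomials $\alpha^{k-i}\beta^{l-i}$, $i=0,1,2$. By (4.4), $\rho=1$ if $k=l$ and $\rho=0$ if $k\ne l$, provided that the denominator is nonzero. By Lemma 3.1 the excluded values of $r$ occur with probability zero. The assertion about $st$ follows from (4.6), in which only the powers $u^{k-2},u^{k-1},u^k$ can occur. This completes the proof of Theorem 1.2.

## 6. Proof of Theorem 1.3

We use the notation of Section 2, and all constants in $O(\cdot)$ are absolute. Write $A=\Gamma_2^{1/2}G\Gamma_1^{1/2}$. The game is the polyhedral problem (P) with $\psi=0$ and with the simplices

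$$X=\{x\in\mathscr C_1:(\nu_1,x)=1\},\qquad Y=\{y\in\mathscr C_2:(\nu_2,y)=1\}.$$

Here $\mathbf P(\mathscr U)=1$ and $N=k(x)+1$. By Theorem 1.1, $\mathbf Q$ is a probability measure, and under $\mathbf Q$ the number $k(x)+1$ computed for (A) has the law of $N$. We denote it by $N$ as well.

A gamma variable with scale $1$ and shape $a$ differs from $a$ by more than $\sqrt{2a\lambda}+\lambda$ with probability at most $2e^{-\lambda}$ [6, Section 2.4]. By Theorem 1.2,

$$\mathbf Q\big(|N-st|>2+\sqrt{2N\lambda}+\lambda\big)\le2e^{-\lambda}. \tag{6.1}$$

On $\mathscr A$ the point $x$ maximizes $(g,\cdot)-t|\cdot|$ over $X$. Denote the maximum by $-\theta$. Then $(g+\theta\nu_1,\tilde x)\le t|\tilde x|$ for all $\tilde x\in\mathscr C_1$, with equality at $x$. By (2.2), $w_1(\theta)=t\hat x$, and so $s=T_1(t)$. In the same way $t=T_2(s)$. Thus $(s,t)$ solves (2.6), and

$$st=\kappa_1(t)=\kappa_2(s). \tag{6.2}$$

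In particular $s+t\le\omega_1+\omega_2$. Since $\mathbf E\omega_i^2=\delta_i$, the Cauchy–Schwarz inequality gives, for every event $\mathscr E$,

$$\mathbf Q(\mathscr E)\le\sqrt{2\pi}\,(\sqrt{\delta_1}+\sqrt{\delta_2})\,\mathbf P(\mathscr E)^{1/2}. \tag{6.3}$$

Let $(\bar s,\bar t)$ solve (2.6) with bars, so that $N_*=\bar s\bar t$. We compare $st$ with $\bar s\bar t$.

A nonnegative $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies [6]

$$\mathbf P\big(|f-(\mathbf Ef^2)^{1/2}|>1+\lambda\big)\le2e^{-\lambda^2/2}. \tag{6.4}$$

For fixed $\theta$ this applies to $|g|$, $|w_1(\theta)|$ and $|g-w_1(\theta)|$, because the projection onto $\mathscr C_1$ and its difference with the identity are both nonexpansive. These three norms determine $(g,w_1(\theta))$ by polarization. Their $L^2$ norms determine $K_1(\theta)$ in the same way.

Let $2/\sqrt d\le\epsilon\le1$. Apply (6.4) to the three norms for $\theta=0$ and for every $\theta$ such that

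$$\bar S_1(\theta)/\sqrt d\in\{\epsilon,2\epsilon,\dots\}\cap(0,2].$$

Do the same for the second player. Outside an event $\mathscr E$ with

$$\mathbf P(\mathscr E)=O(\sqrt d\,e^{-\epsilon^2d/8}), \tag{6.5}$$

all these norms are within $\epsilon\sqrt d$ of their $L^2$ norms.

For the rest of the comparison divide all lengths by $\sqrt d$, and the values of $\kappa_i,\bar\kappa_i$ by $d$. Outside $\mathscr E$ we have $|g|,|h|\le2$ and $|\omega_i-\bar\omega_i|\le\epsilon$. By (2.5), the functions $\kappa_i$ and $\bar\kappa_i$ are Hölder on $[0,3]$ with exponent $1/2$ and constant $5$. Passing from the chosen values of $\theta$ to all values we obtain

$$|\kappa_i(r)-\bar\kappa_i(r)|\le\eta\quad\text{for all }r\in[0,2],\qquad\text{where }\eta=O(\epsilon^{1/2}). \tag{6.6}$$

We show that on $\mathscr A\setminus\mathscr E$

$$|st-\bar s\bar t|=O(\epsilon^{1/6}). \tag{6.7}$$

First suppose that $|\bar\omega_1-\bar\omega_2|\le2\epsilon$. If $\omega_1\le\omega_2$, then $|t-\omega_1|\le4\epsilon$ by (2.7), and

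$$st=\kappa_1(t)=\omega_1^2+O(\epsilon^{1/2}).$$

The case $\omega_2\le\omega_1$ is symmetric, and the same argument applies with bars. Both products therefore equal $\bar\omega_1^2+O(\epsilon^{1/2})$, and (6.7) holds.

Otherwise we may assume that $\bar\omega_2>\bar\omega_1+2\epsilon$. Then

$$\max\{\omega_1,\bar\omega_1\}\le\min\{\omega_2,\bar\omega_2\},$$

and (2.7) holds for both systems. The remaining argument is symmetric in the two systems, so let $s\ge\bar s$.

If $s\le\eta^{1/3}$, then both products are at most $2\eta^{1/3}$. Let $s>\eta^{1/3}$. By (6.6) and (2.4),

$$t=T_2(s)\ge\bar T_2(s)-\eta^{2/3}\ge\bar t-\eta^{2/3}.$$

If $t>\bar t$, then, since $t\ge s>\eta^{1/3}$, we also have

$$s=T_1(t)\le\bar T_1(t)+\eta^{2/3}\le\bar s+\eta^{2/3}.$$

Thus $|t-\bar t|\le\eta^{2/3}$ or $|s-\bar s|\le\eta^{2/3}$. By (6.2), (6.6) and the Hölder bound, $|st-\bar s\bar t|\le\eta+5\eta^{1/3}$. This proves (6.7).

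Return to the original scale. Combine (6.7), (6.3), (6.5) and (6.1) with $\lambda=\epsilon^2d$, and recall that $N,\delta_1,\delta_2\le d$. We obtain

$$|N-N_*|=O(\epsilon^{1/6}d)$$

outside a set of $\mathbf Q$-measure $O(d\,e^{-\epsilon^2d/16})$. Take $\epsilon$ to be a sufficiently small absolute multiple of $\varepsilon^6$. If this number is less than $2/\sqrt d$, the asserted bound exceeds $1$ for a suitable $c_0$. This completes the proof of Theorem 1.3.

## 7. Proof of Theorem 1.4

We work on $\mathscr A$ with the notation of Section 6. By (2.3) and (2.6),

$$st\le\omega_1\omega_2. \tag{7.1}$$

The assumption of the theorem means that $\nu_i\in\mathscr C_i$. After rescaling $\theta$ we may suppose that $|\nu_i|=1$. Put

$$\mu=\max\{|(\nu_1,g)|,\ |(\nu_2,h)|\}.$$

Suppose that $\omega_1\le\omega_2$. By (2.7), $t=S_1(\theta)$ for some $\theta\ge0$. The function $\phi=(\nu_1,w_1(\cdot))$ is $1$-Lipschitz, and (2.1) with $x=\nu_1$ gives $\phi(\theta)\ge\theta-\mu$. In particular

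$$\theta\le\phi(\theta)+\mu\le t+\mu\le\omega_2+\mu.$$

By (6.2), (2.1) and the equality $(S_1^2)'=2\phi$,

$$\begin{aligned}st&=S_1(\theta)^2-\theta\phi(\theta)=\omega_1^2+2\int_0^\theta\phi(u)\,du-\theta\phi(\theta)\\&\ge\omega_1^2+\theta(\phi(\theta)-\theta)\ge\omega_1^2-\theta\mu.\end{aligned}$$

The case $\omega_2\le\omega_1$ is symmetric. Hence in both cases

$$st\ge\min\{\omega_1,\omega_2\}^2-\mu\big(\max\{\omega_1,\omega_2\}+\mu\big). \tag{7.2}$$

By (6.4), outside an event of $\mathbf P$-probability $O(e^{-2\lambda})$ we have

$$\mu=O(\sqrt\lambda),\qquad\omega_i=\sqrt{\delta_i}+O(\sqrt\lambda),\quad i=1,2.$$

By (6.3) this event has $\mathbf Q$-probability $O(\sqrt\delta\,e^{-\lambda})$. Outside it, (7.1), (7.2) and the inequality $\lambda\le\delta$ give

$$\min\{\delta_1,\delta_2\}-O(\sqrt{\delta\lambda})\le st\le\sqrt{\delta_1\delta_2}+O(\sqrt{\delta\lambda}).$$

Exclude also the event in (6.1). Then $N\le st+2+\sqrt{2N\lambda}+\lambda$, which implies $N=O(\delta)$. Therefore $|N-st|=O(\sqrt{\delta\lambda})$. This completes the proof of Theorem 1.4.
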